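# Multicriteria investment problem with Savage's risk criteria and noisy data: stability and size of the Pareto set for any number of market states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boolean investment problem with $n$ projects, $m$ market states and $s$ Savage's minimax risk criteria is studied over an arbitrary set of portfolios. Each risk is an arbitrary number plus an independent Laplace or Gaussian error of scale $\sigma$. For the Pareto optimal portfolio selected by a fixed reference point, we prove that the Chebyshev stability radius is at least of order $\sigma/(n^2\ln 2n)$ at every fixed confidence level. With Laplace errors this holds uniformly in $m$ and $s$. Gaussian errors cost an extra factor of order $\sqrt{\ln 2ms}$, and for them the exponent 2 cannot be lowered for any $m\ge2$ and fixed $s$. If the mean risks lie in $[-1,1]$ and $\sigma\le1$, the expected number of Pareto optimal portfolios is at most $2B^{s-1}$, where $B=O(sn^2\ln(2n)\ln(2ms)/\sigma)$. Under the same assumptions, the entire Pareto set has stability radius greater than $\varepsilon$ with probability at least $1-2B^s\varepsilon$.

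## 1 Preliminaries

An investor who follows Savage's criterion judges a portfolio by its total risk in the least favourable market state. With several types of risk, this gives a Boolean problem with several minimax objectives. Since the risks are only estimates, one wants to know how far they can change before a Pareto optimal portfolio becomes dominated. This distance is the stability radius. Korotkov, Nikulin and Emelichev [1] bounded it from both sides when one of the three parameter spaces carries Hölder's norm. Bounds for a related set of portfolios, with arbitrary Hölder's norms, are given in [2].

Such bounds are minima over all competing portfolios of a given instance. They do not say in advance whether the radius exceeds the precision of the data, or how many Pareto optimal portfolios have to be examined. In the worst case the radius is zero and the Pareto set is exponentially large. However, the errors that motivate stability analysis also tend to destroy such instances. It is therefore natural to use smoothed analysis [3], in which arbitrary data are observed with small independent errors.

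For linear criteria, that is, for one market state, much is known. The isolation lemma [4] and its continuous form [5] separate the best solution from the second best. Friedlander [6] recently showed that one linear criterion with Gaussian errors has Chebyshev stability radius at least of order $\sigma/n$ at every fixed confidence level. Polynomial bounds on the expected size of the Pareto set were obtained for two criteria in [7], and for any fixed number of criteria in [8, 9, 10]. For $d$ random linear criteria and one arbitrary criterion, Brunsch and Röglin [10] proved the bound $O(n^{2d}\phi^d)$, where the coefficients have quasiconcave densities on $[-1,1]$ bounded by $\phi$. Lower bounds can be found in [11].

These results lose much of their force when there are many market states. Regarding the $ms$ scenario risks as separate linear criteria leads to an exponent of $n$ of order $ms$. The gap estimates of [5] for several random constraints grow linearly with the number of constraints. The translation argument of [6] would have to move all $m$ rows of the risk matrix, over a distance that grows like $\sqrt m$.

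In the present paper we show that, for a class of error laws containing the Gaussian and Laplace laws, the number of market states hardly matters. Theorem 1 bounds the stability radius of one portfolio, and Theorem 2 shows that its power of $n$ is the right one as soon as $m\ge2$. Theorem 3 bounds the expected size of the Pareto set with the exponent $2(s-1)$, whatever $m$ is. Theorem 4 treats the stability of the entire Pareto set. For Gaussian or Laplace errors and bounded mean risks, $m$ enters all these bounds at most through its logarithm. To our knowledge, no earlier bounds of this kind have that property.

As in [4, 5], our proofs expose the risks of one project last. Two further steps are needed. The first is an anti-concentration inequality for a maximum, conditioned on a monotone event, which loses only the logarithm of the probability of that event. It is a continuous relative of Boppana's theorem [12] that a disjunctive normal form with $N$ terms has average sensitivity $O(\log N)$. For Gaussian maxima and min-max statistics, see also [13, 14]. The second step shares each near tie equally among the $d$ projects in which the two portfolios differ. The factor $1/d$ then cancels the logarithm of the number of competitors at distance $d$. The example in Theorem 2 uses the rounding method of Dyer and Frieze [15, 16], together with a subset-sum estimate in the spirit of Lueker [17].

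## 2 Basic notations and concepts

We keep the model of [1]. Let

$N_n=\{1,\dots,n\}$ be the set of projects, $N_m$ the set of market states, and $N_s$ the set of risk types;

$R=[r_{ijk}]\in\mathbf R^{m\times n\times s}$ be the risk matrix, with rows $R_{ik}=(r_{i1k},\dots,r_{ink})$;

$X\subseteq\mathbf E^n=\{0,1\}^n$, $|X|\ge2$, be an arbitrary fixed set of portfolios.

The problem $Z^s(R)$ has the criteria
$$f_k(x)=\max_{i\in N_m}R_{ik}x\to\min_{x\in X},\qquad k\in N_s.$$
A portfolio $y$ dominates $x$ if $f_k(y)\le f_k(x)$ for all $k$, with at least one strict inequality. The undominated portfolios form the Pareto set $P^s(R)$.

Fix $p,p_2,p_3\in[1,\infty]$, and let $1/p+1/p'=1$. The norm $\|R\|$ is obtained by applying $l_p$ along the projects, then $l_{p_2}$ along the states, and then $l_{p_3}$ along the risk types. This includes all three cases of [1]. The Chebyshev norm is the case $p=p_2=p_3=\infty$, in which $p'=1$. The stability radii of a portfolio $x\in P^s(R)$ and of the Pareto set are
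$$\rho(x)=\sup\{\varepsilon\ge0:\ x\in P^s(R+R')\text{ whenever }\|R'\|<\varepsilon\},$$
$$\rho_P=\sup\{\varepsilon\ge0:\ P^s(R+R')=P^s(R)\text{ whenever }\|R'\|<\varepsilon\}.$$

A standard way to choose one Pareto optimal portfolio [18] is to fix a reference point $t\in\mathbf R^s$ and take
$$x(t)=\arg\min_{x\in X}\max_{k\in N_s}(f_k(x)-t_k).$$
For the random data considered below, this minimizer is almost surely unique and hence Pareto optimal. If $s=1$, it is simply the optimal portfolio.

We now describe the errors. Consider a random variable with a continuous density and an everywhere positive distribution function $\Phi$. We call it *$(\kappa,M)$-regular* if $h=\Phi'/\Phi$ is nonincreasing and
$$h(u)\le\kappa\left(\ln\frac1{\Phi(u)}+\frac1M\right),\qquad u\in\mathbf R.\tag{1}$$
The property is preserved when a constant is added to the variable or when $M$ is decreased.

**Lemma 1.** *For every $M\in\mathbf N$, a Laplace variable with density $e^{-|u-a|/\sigma}/(2\sigma)$ is $(2/\sigma,M)$-regular. A Gaussian variable with variance $\sigma^2$ is $(\kappa,M)$-regular with $\kappa=2(1+\sqrt{2\ln M})/\sigma$.*

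The matrix $R$ is called *$\kappa$-regular* if its entries are independent and each of them is $(\kappa,ms)$-regular. The entries need not be identically distributed. We put
$$\nu=\max_{j,k}\mathbb E\max_i|r_{ijk}|,\qquad K=2(s+1)\kappa n(4+\ln n),\qquad U=2(1+2Kn\nu)^{s-1},\tag{2}$$
with $U=2$ if $s=1$. All proofs are given in the Appendix.

## 3 Theoretical aspects of stability: main results

### 3.1 Case I: one Pareto optimal portfolio

**Theorem 1.** *Let $R$ be $\kappa$-regular, and let $t\in\mathbf R^s$ be fixed. Then for any $m,n,s\in\mathbf N$ and $\varepsilon>0$,*
$$\mathbb P\{\rho(x(t))\le\varepsilon\}\le32\,\kappa\,(4+\ln n)\,n^{1+1/p'}\,\varepsilon.$$

No bound on the size of the risks is required. Together with Lemma 1, the theorem gives the following statement.

**Corollary 1.** *Let $R$ be an arbitrary matrix plus independent Laplace errors of scale $\sigma$, and let $t$ be fixed. For any $\vartheta\in(0,1)$, with probability at least $1-\vartheta$,*
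$$\rho(x(t))>\frac{\vartheta\sigma}{64(4+\ln n)\,n^{1+1/p'}}.$$
*For Gaussian errors of variance $\sigma^2$, the same holds with the right-hand side divided by $1+\sqrt{2\ln ms}$.*

The next theorem shows that the power of $n$ is attained.

**Theorem 2.** *There are absolute constants $c,C,n_0>0$ with the following property. For any even $n\ge n_0$ and any $m\ge2$, $s\ge1$, $\sigma>0$, there exist a set $X$, a point $t$ and a matrix $R$ with independent Gaussian entries of variance $\sigma^2$ such that, for every choice of $p,p_2,p_3$,*
$$\mathbb P\left\{\rho(x(t))\le\frac{C\sigma\ln^2n}{n^{1+1/p'}}\right\}\ge c\,2^{-s}.$$

Consider Gaussian errors, the Chebyshev norm and $s=1$. With one market state, the radius that can be guaranteed at high confidence is at least of order $\sigma/n$ by [6]. A second state lowers the best such guarantee to $\sigma/n^2$, up to logarithmic factors. All further states together cost only logarithmic factors.

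### 3.2 Case II: the size of the Pareto set

**Theorem 3.** *If $R$ is $\kappa$-regular, then for any $m,n,s\in\mathbf N$,*
$$\mathbb E|P^s(R)|\le U=2\left(1+4(s+1)\kappa\nu\,n^2(4+\ln n)\right)^{s-1}.$$

Up to logarithmic factors, the dependence on $n$ is the one obtained in [10] for $s$ linear criteria. The exponent has to grow linearly with $s$. Indeed, for $m=1$, $s\ge2$, $X=\mathbf E^n$ and independent entries with symmetric densities, the expected size is at least $\left(\frac{n-1}{2(s-1)}\right)^{s-1}$ by [11, Theorem 1.1].

### 3.3 Case III: stability of the entire Pareto set

**Theorem 4.** *If $R$ is $\kappa$-regular, then for any $\varepsilon>0$,*
$$\mathbb E\,|\{x\in P^s(R):\rho(x)\le\varepsilon\}|\le4KUn^{1/p'}\varepsilon,\qquad\mathbb P\{\rho_P\le\varepsilon\}\le4KUn^{1/p'}\varepsilon.$$

Suppose the mean risks lie in $[-1,1]$. Then $\nu\le1+\sigma\sqrt{2\ln2m}$ for Gaussian errors, and $\nu\le1+\sigma(1+\ln m)$ for Laplace errors. Hence Theorems 3 and 4 have the following consequence.

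**Corollary 2.** *Let $R$ be a matrix with entries in $[-1,1]$ plus independent Gaussian or Laplace errors of scale $\sigma\le1$. Put $B=Csn^2\ln(2n)\ln(2ms)/\sigma$, where $C$ is a suitable absolute constant. Then*
$$\mathbb E|P^s(R)|\le2B^{s-1},\qquad\mathbb P\{\rho_P\le\varepsilon\}\le2B^s\varepsilon.$$

For fixed $s$, these bounds remain polynomial in $n$ and $1/\sigma$ even with $2^n$ market states.

## 4 Case study

A single project already shows the role of the assumptions. Let $n=s=1$ and $X=\{0,1\}$, and let $r_1,\dots,r_m$ be the independent risks of the project. The two portfolios have risks $0$ and $\tau=\max_ir_i$. The optimal one has Chebyshev stability radius $\rho=|\tau|$.

*Laplace errors.* Theorem 1 gives $\mathbb P\{\rho\le\varepsilon\}\le256\,\varepsilon/\sigma$ for all $m$ and all mean risks.

*Gaussian errors.* Let $\Phi$ be the standard normal distribution function, let $m\ge3$, and define $u_m$ by $\Phi(u_m)=1-1/m$. Give every $r_i$ mean $-\sigma u_m$ and variance $\sigma^2$. Since $\Phi'(u)\ge u(1-\Phi(u))$, the density of $\tau$ at zero is
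$$m\,\Phi'(u_m)(1-1/m)^{m-1}/\sigma\ \ge\ u_m/(e\sigma).$$
As $u_m\sim\sqrt{2\ln m}$, the factor $\sqrt{\ln m}$ cannot be dropped from the Gaussian case of Theorem 1.

*Uniform errors.* If each $r_i$ is uniform on $[-\sigma,0]$, then $\mathbb P\{\rho\le\varepsilon\}=1-(1-\varepsilon/\sigma)^m$ for $\varepsilon\le\sigma$. The radius is of order $\sigma/m$. Thus regularity cannot be replaced by a bound on the densities, even for quasiconcave ones.

*Average risk.* Replace the maximum over the states by the average, and take centred Laplace or Gaussian risks. The radius becomes $|r_1+\dots+r_m|/m$, which is of order $\sigma/\sqrt m$. So the weak dependence on $m$ comes from the minimax form of the criteria.

## 5 Conclusion

With independent regular errors, the stability radius of a Pareto optimal portfolio can be bounded from below before the problem is solved. For Gaussian and Laplace errors, the guarantee has the order $\sigma/n^2$ in the Chebyshev norm, up to logarithmic factors. For a fixed number of criteria and bounded mean risks, the Pareto set is also of polynomial expected size and is stable as a whole. Adding market states changes these bounds at most polylogarithmically. By a change of sign, the Gaussian and Laplace results also hold for Wald's maximin criteria.

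The results are structural and do not provide an algorithm for finding the portfolios. We do not claim that the exponents in Theorems 3 and 4 are optimal. The logarithmic gap between Theorems 1 and 2 also remains. Finally, our proofs do not cover dependent risks, such as regrets computed from a common noisy payoff matrix.

## 6 Appendix

**Proof of Lemma 1.** By shifting and scaling, assume that the mean is $0$ and $\sigma=1$. Write $H=\ln(1/\Phi)$, and note that $H\ge1-\Phi$.

For the Laplace law and $u\le0$, we have $h=1\le2\ln2\le2H$. For $u\ge0$, we have $h=(1-\Phi)/\Phi\le2H$. These formulas also show that $h$ is nonincreasing.

For the Gaussian law, $h$ is nonincreasing because $\Phi$ is log-concave. For $u\ge0$ we use the standard inequalities $\Phi'(u)\le(1+u)(1-\Phi(u))$ and $1-\Phi(u)\le\frac12e^{-u^2/2}$. Put $u_0=\sqrt{2\ln M}$. Then

- $h\le1+|u|\le u^2+2\ln2\le2H$ for $u\le0$;
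- $h\le2\Phi'\le2(1+u_0)H$ for $0\le u\le u_0$;
- $h\le2\Phi'(u_0)\le1/M$ for $u\ge u_0$.

In all three cases (1) holds. $\square$

For $x\ne y$ and $x\in Y\subseteq X$, put
$$\Delta(x,y)=\max_{k\in N_s}(f_k(y)-f_k(x)),\qquad\gamma_Y(x)=\min_{y\in Y\setminus\{x\}}\Delta(x,y).$$
The minimum over the empty set is $+\infty$. We write $\gamma=\gamma_X$. The next lemma is a simple form of the lower bounds in [1].

**Lemma 2.** *For $x\in P^s(R)$ we have $\rho(x)\ge\gamma(x)/(2n^{1/p'})$. Moreover, $\rho_P\ge\min_{x\in X}|\gamma(x)|/(2n^{1/p'})$.*

*Proof.* Let $\|R'\|<\varepsilon$. By Hölder's inequality, $|R'_{ik}x|\le\|R'_{ik}\|_p\|x\|_{p'}<\varepsilon n^{1/p'}$. Hence passing to $R+R'$ changes every $\gamma(x)$ by less than $2\varepsilon n^{1/p'}$. A portfolio is Pareto optimal when $\gamma(x)>0$ and dominated when $\gamma(x)<0$. Both claims follow. $\square$

Call $D\subseteq\mathbf R_+^M$ a *down-set* if $\xi\in D$ and $0\le\xi'\le\xi$ imply $\xi'\in D$. We write $|I|$ for the Lebesgue measure of $I\subseteq\mathbf R$.

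**Lemma 3.** *Let $g_1,\dots,g_M$ be independent and $(\kappa,M)$-regular. Put $\tau=\max_ig_i$ and $\xi=(\tau-g_1,\dots,\tau-g_M)$. Let $D$ be a Borel down-set, and let $\beta=\mathbb P\{\xi\in D\}$. Then for every Borel set $I\subseteq\mathbf R$ of finite measure and every $\pi\in(0,1]$,*
$$\mathbb P\{\xi\in D,\ \tau\in I\}\le\kappa|I|\left(\beta\left(2+\ln\frac1\pi\right)+\pi\right).\tag{3}$$

*Proof.* We may assume $\beta>0$. Let $\Phi_i$ be the distribution function of $g_i$, and put
$$h_i=\Phi_i'/\Phi_i,\qquad F=\prod_i\Phi_i,\qquad\Lambda=\ln(1/F).$$
On the event that the maximum is attained at $i$, the variable $\tau$ has density $F(z)h_i(z)$. Given this event and $\tau=z$, we have $\xi_i=0$, and the other coordinates of $\xi$ are independent with
$$\mathbb P\{\xi_l>v\}=\frac{\Phi_l(z-v)}{\Phi_l(z)}=\exp\left(-\int_{z-v}^zh_l(u)\,du\right),\qquad v\ge0.$$
This expression is nondecreasing in $z$, because $h_l$ is nonincreasing. Since $D$ is a down-set, the conditional probability $\beta_i(z)$ of $\{\xi\in D\}$ is nonincreasing in $z$. Therefore, on the event $\{\xi\in D\}$, the variable $\tau$ has density
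$$q(z)=F(z)w(z),\qquad\text{where }w=\sum_ih_i\beta_i\text{ is nonincreasing.}$$

Summing (1) over $i$ gives $-\Lambda'=\sum_ih_i\le\kappa(\Lambda+1)$. Hence $\Lambda(z-u)+1\le(\Lambda(z)+1)e^{\kappa u}$ for $u\ge0$, and
$$\beta\ \ge\ w(z)\int_0^\infty F(z-u)\,du\ \ge\ q(z)\int_0^\infty e^{-(\Lambda(z)+1)(e^{\kappa u}-1)}\,du\ \ge\ \frac{q(z)}{\kappa(\Lambda(z)+2)}.$$
The last step uses the substitution $v=e^{\kappa u}-1$ and the inequality $1/(1+v)\ge e^{-v}$. Together with $q\le F'$, this yields two bounds:
$$q(z)\le\kappa\beta(\Lambda(z)+2),\qquad q(z)\le\kappa(\Lambda(z)+1)e^{-\Lambda(z)}.$$
Use the first when $\Lambda(z)\le\ln(1/\beta)$. Otherwise use the second, noting that $(1+u)e^{-u}$ decreases for $u\ge0$. In both cases $q(z)\le\kappa\beta(2+\ln(1/\beta))$. Since $\beta\ln(\pi/\beta)\le\pi$, integration over $I$ gives (3). $\square$

In Lemmas 4 and 5, $R$ is $\kappa$-regular, and we allow the slightly more general criteria
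$$f_k(x)=\max_{i\in N_m}(R_{ik}x+a_{ik})\tag{4}$$
with arbitrary constants $a_{ik}$.

We first dispose of ties. For $x\ne y$, the difference $f_k(y)-f_k(x)$ always equals one of finitely many nonconstant affine functions of $R$. So it has no atoms. Differences belonging to distinct $k$ are independent. Consequently, almost surely the numbers $\Delta(x,y)$, $y\ne x$, are nonzero and pairwise distinct for each $x$. In particular, almost surely $x$ is Pareto optimal in $Y$ if and only if $\gamma_Y(x)>0$.

Let $P(Y)$ be the Pareto set of $Y$. For $\delta>0$, put
$$P_\delta(Y)=\{x\in Y:\gamma_Y(x)\ge-\delta\}\supseteq P(Y),\qquad Q(\delta)=\max_{Y\subseteq X}\mathbb E|P_\delta(Y)|.$$
The function $Q$ is finite and nondecreasing.

**Lemma 4.** *For any $Y\subseteq X$ and $\delta>0$,*
$$\mathbb E\,|\{x\in Y:|\gamma_Y(x)|\le\delta\}|\le K\delta\,Q(\delta).$$

*Proof.* Let $d(x,y)=\|x-y\|_1$. For $x\ne y$ in $Y$, let $T_{xy}$ be the event that $y$ is the unique minimizer of $\Delta(x,\cdot)$ over $Y\setminus\{x\}$ and that $|\Delta(x,y)|\le\delta$. The required expectation equals
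$$\sum_{x\ne y}\mathbb P(T_{xy})=\sum_{j\in N_n}\ \sum_{x,y:\ x_j\ne y_j}\frac{\mathbb P(T_{xy})}{d(x,y)}.\tag{5}$$
We shall apply (3) with $\pi=n^{-d}$, where $d=d(x,y)$, and use the inequalities
$$\frac{2+d\ln n}{d}\le2+\ln n,\qquad\sum_{y\in\mathbf E^n\setminus\{x\}}n^{-d(x,y)}=\left(1+\frac1n\right)^n-1<2.\tag{6}$$

Fix $j$, and let $Y^e=\{x\in Y:x_j=e\}$ for $e=0,1$. We may assume that both sets are nonempty. For every $x$, write
$$b_{ik}(x)=a_{ik}+\sum_{l\ne j}r_{ilk}x_l.$$

*Pairs with $x\in Y^0$ and $y\in Y^1$.* Condition on all entries of $R$ except the $ms$ entries $r_{ijk}$ of project $j$. This determines the set $P_\delta(Y^0)$ and the criteria values on $Y^0$. The event $T_{xy}$ requires $x\in P_\delta(Y^0)$. Fix such an $x$.

For $y\in Y^1$, the variable $\tau=\Delta(x,y)$ is the maximum of the $ms$ independent regular variables
$$g_{ik}=r_{ijk}+b_{ik}(y)-f_k(x).$$
With $\xi_{ik}=\tau-g_{ik}$, every $y'\in Y^1$ satisfies
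$$\Delta(x,y')-\tau=\max_{i,k}\big(b_{ik}(y')-b_{ik}(y)-\xi_{ik}\big).$$
So the event that $y$ is the unique minimizer of $\Delta(x,\cdot)$ over $Y^1$ has the form $\{\xi\in D\}$ for a down-set $D$. Denote its conditional probability by $\beta_y$. These events are disjoint, so $\sum_y\beta_y\le1$.

By (3) with $I=[-\delta,\delta]$ and by (6), the conditional contribution of $x$ to (5) is at most
$$2\delta\kappa\sum_{y\in Y^1}\big((2+\ln n)\beta_y+n^{-d(x,y)}\big)\le2\delta\kappa(4+\ln n).$$
Now sum over $x\in P_\delta(Y^0)$ and take expectations. These pairs contribute at most
$$2\delta\kappa(4+\ln n)\,Q(\delta).\tag{7}$$

*Pairs with $x\in Y^1$ and $y\in Y^0$.* Fix $k$, and consider the part of $T_{xy}$ on which the maximum defining $\Delta(x,y)$ is attained at $k$. Condition on all entries except $r_{1jk},\dots,r_{mjk}$. This determines all criteria on $Y^0$, and hence the set $P(Y^0)$. It also determines the criteria $f_l$, $l\ne k$, on $Y^1$.

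Fix $x\in Y^1$, and put $g_i=r_{ijk}+b_{ik}(x)$, $\tau=\max_ig_i=f_k(x)$ and $\xi_i=\tau-g_i$. For $x'\in Y^1$,
$$f_k(x')-f_k(x)=\max_i\big(b_{ik}(x')-b_{ik}(x)-\xi_i\big).$$
So the event $\{x\in P_\delta(Y^1)\}$ has the form $\{\xi\in D\}$ for a down-set $D$. Denote its conditional probability by $\beta_x$. The event $T_{xy}$ is contained in it.

For $y\in Y^0$, we have $\Delta(x,y)=\Delta_y(\tau)$, where
$$\Delta_y(z)=\max\Big\{f_k(y)-z,\ \max_{l\ne k}(f_l(y)-f_l(x))\Big\}$$
is a function fixed by the conditioning. Let $I_{xy}$ be the set of all $z$ such that $y$ is the unique minimizer of $\Delta_y(z)$ over $Y^0$ and $\Delta_y(z)=f_k(y)-z\in[-\delta,\delta]$. These sets have two properties.

First, for fixed $x$ they are disjoint finite unions of intervals. On each of these intervals, the continuous nonincreasing function $\min_{y\in Y^0}\Delta_y(z)$ has slope $-1$ and takes values in $[-\delta,\delta]$. Therefore
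$$\sum_{y\in Y^0}|I_{xy}|\le2\delta.$$
Second, $I_{xy}$ is empty unless $y\in P(Y^0)$. Indeed, if $y'\in Y^0$ dominates $y$, then $\Delta_{y'}\le\Delta_y$.

The part of $T_{xy}$ under consideration implies $\xi\in D$ and $\tau\in I_{xy}$. By (3) and (6), the conditional contribution of all pairs is at most
$$\kappa\sum_{x\in Y^1}\sum_{y\in P(Y^0)}|I_{xy}|\big((2+\ln n)\beta_x+n^{-d(x,y)}\big)\le2\delta\kappa\Big((2+\ln n)\sum_{x\in Y^1}\beta_x+2|P(Y^0)|\Big).$$
Here the first term was summed first over $y$, and the second term first over $x$. We have $\mathbb E\sum_x\beta_x=\mathbb E|P_\delta(Y^1)|\le Q(\delta)$ and $\mathbb E|P(Y^0)|\le Q(\delta)$. So the expected contribution is again bounded by (7), for each $k\in N_s$.

Thus each $j$ contributes to (5) at most $s+1$ times the quantity (7). Summing over $j$ gives $K\delta Q(\delta)$. $\square$

**Lemma 5.** *For the criteria (4) we have $\mathbb E|P(X)|\le U$. Moreover, for all $\delta>0$,*
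$$\mathbb E\,|\{x\in P(X):\gamma(x)\le\delta\}|\le2KU\delta,\qquad\mathbb P\Big\{\min_{x\in X}|\gamma(x)|\le\delta\Big\}\le2KU\delta.\tag{8}$$

*Proof.* The values of $f_k$ lie in an interval of length $V_k=\sum_j\max_i|r_{ijk}|$. Hence the vectors $(f_1(x),\dots,f_{s-1}(x))$ are covered by at most $\prod_{k<s}(1+V_k/\delta)$ cubes of side $\delta$.

Each cube contains at most one $x\in Y$ with $\gamma_Y(x)>\delta$. Indeed, two such portfolios $x,y$ in one cube would satisfy both $f_s(y)>f_s(x)+\delta$ and $f_s(x)>f_s(y)+\delta$.

The variables $V_k$ are independent, and $\mathbb EV_k\le n\nu$. Every other member of $P_\delta(Y)$ has $|\gamma_Y(x)|\le\delta$ and is counted by Lemma 4. Taking the maximum over $Y$, we obtain
$$Q(\delta)\le(1+n\nu/\delta)^{s-1}+K\delta\,Q(\delta).$$
For $\delta_0=1/(2K)$ this gives $Q(\delta_0)\le U$, and therefore $\mathbb E|P(X)|\le U$.

If $\delta\le\delta_0$, both left-hand sides in (8) are at most $K\delta Q(\delta)\le KU\delta$ by Lemma 4. If $\delta>\delta_0$, then $2KU\delta>U\ge\max\{1,\mathbb E|P(X)|\}$, so (8) holds as well. $\square$

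**Proof of Theorem 1.** The function
$$F(x)=\max_k(f_k(x)-t_k)=\max_{i,k}(R_{ik}x-t_k)$$
is a single criterion of the form (4), with $ms$ states and a $\kappa$-regular matrix. For this problem the constants (2) are $K=4\kappa n(4+\ln n)$ and $U=2$. Let $\mu$ be the difference between the two smallest values of $F$ on $X$. By Lemma 5,
$$\mathbb P\{\mu\le\delta\}\le16\kappa n(4+\ln n)\delta.$$
In the original problem, $\Delta(x(t),y)\ge F(y)-F(x(t))\ge\mu$ for all $y\ne x(t)$. So Lemma 2 gives $\rho(x(t))\ge\mu/(2n^{1/p'})$. It remains to take $\delta=2n^{1/p'}\varepsilon$. $\square$

The proof of Theorem 2 needs an estimate for random subset sums.

**Lemma 6.** *Let $\ell\ge5$, $|u|\le2$, $0<\eta\le1$ and $2^\ell\eta\ge4\sqrt\ell$. Among $2\ell$ independent standard Gaussian variables, with probability at least $1/16$ there are $\ell$ whose sum is within $\eta$ of $u$.*

*Proof.* Split the variables into $\ell$ pairs. Let $Z$ count the choices of one variable from each pair whose sum is within $\eta$ of $u$. Each sum has variance $\ell$, so its density on $[-3,3]$ is at least $1/(e\sqrt{2\pi\ell})$. Hence
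$$\mathbb EZ\ge\mu:=\frac{2^\ell\cdot2\eta}{e\sqrt{2\pi\ell}}\ge1.$$
Two choices that differ in $d\ge1$ pairs give sums whose covariance matrix has determinant $d(2\ell-d)\ge d\ell$. Their joint density is thus at most $1/(2\pi\sqrt{d\ell})$. For a binomial variable $d$ with parameters $\ell$ and $1/2$,
$$\mathbb E\big[d^{-1/2};\,d\ge1\big]\le\Big(\mathbb E\frac2{d+1}\Big)^{1/2}\le\frac2{\sqrt\ell}.$$
It follows that $\mathbb EZ(Z-1)\le4^\ell(2\eta)^2/(\pi\ell)=2e^2\mu^2$. Therefore
$$\mathbb P\{Z>0\}\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{1+2e^2}\ge\frac1{16}.\qquad\square$$

**Proof of Theorem 2.** By scaling, assume $\sigma=1$. Let $n=2N$ and
$$X=\{x\in\mathbf E^n:\ x_j=1\text{ for all }j>N\}.$$
We identify a portfolio with the vector $y\in\mathbf E^N$ of its first $N$ coordinates. Put
$$\ell=\lceil\log_2N\rceil,\qquad\alpha=20\ell/N,\qquad\eta=2\ell\alpha,\qquad\Gamma=17\eta.$$
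Take $N$ so large that $\ell\ge5$, $\alpha\le1/2$ and $\Gamma\le1$.

*Step 1: two rows.* Let the rows $R_{11}$ and $R_{21}$ have standard Gaussian entries. The variables
$$w_j=(r_{1j1}+r_{2j1})/\sqrt2,\qquad v_j=(r_{1j1}-r_{2j1})/\sqrt2$$
are independent and standard Gaussian. Let $w,v\in\mathbf R^N$ collect those with $j\le N$, and let $z=\sum_{j>N}v_j$. Up to a term independent of $y$, the value $\sqrt2\max\{R_{11}x,R_{21}x\}$ equals
$$\Psi_z(y)=wy+|vy+z|.$$

Let $R'$ have the entries $r'_{1j1}=-r'_{2j1}=\Gamma/(\sqrt2N)$ for $j>N$, and zeros elsewhere. Adding $R'$ replaces $z$ by $z+\Gamma$, and
$$\|R'\|\le\sqrt2\,\Gamma N^{-1/p'}\le C\,n^{-1-1/p'}\ln^2n.\tag{9}$$

*Step 2: an event on which the optimum changes.* For $\lambda\in\mathbf R$, put
$$c_\lambda(y)=(w+\lambda v)y-\min_{y'\in\mathbf E^N}(w+\lambda v)y'\ge0.$$
Let $A$ be the event that there exist $\lambda\in[-1/2,1/2]$ and $y^0,y^1\in\mathbf E^N$ with
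$$c_\lambda(y^e)\le\eta,\qquad|vy^e+z+e\Gamma|\le2\eta,\qquad e=0,1.\tag{10}$$
For any $z'$, up to a term independent of $y$, we have
$$\Psi_{z'}(y)=c_\lambda(y)+|vy+z'|-\lambda(vy+z').$$
Call the right-hand side the excess of $y$ at $z'$. It lies between $\frac12|vy+z'|$ and $c_\lambda(y)+\frac32|vy+z'|$.

On $A$, the excess of $y^0$ at $z$ is at most $4\eta$. So the minimizer $y^*$ of $\Psi_z$ satisfies $|vy^*+z|\le8\eta$. Then $|vy^*+z+\Gamma|\ge9\eta$, and the excess of $y^*$ at $z+\Gamma$ is at least $4.5\eta$. The excess of $y^1$ at $z+\Gamma$ is at most $4\eta$. Hence, on $A$, the minimizer $y^{**}$ of $\Psi_{z+\Gamma}$ satisfies
$$\Psi_{z+\Gamma}(y^{**})<\Psi_{z+\Gamma}(y^*).\tag{11}$$

*Step 3: the probability of $A$ is at least an absolute constant $c>0$.* For $j\le N$, put
$$\lambda_j=-w_j/v_j,\qquad W_j=\sum_{l\le N,\ l\ne j}v_l\,\mathbf 1\{w_l+\lambda_jv_l<0\}.$$
The function $\lambda\mapsto\sum_{l\le N}v_l\mathbf 1\{w_l+\lambda v_l<0\}$ is nonincreasing. If $v_j>0$, it drops from $W_j+v_j$ to $W_j$ at $\lambda_j$. The points $\lambda_j$ are almost surely distinct. So the events
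$$E_j=\{|w_j|\le N^{-1/2},\ \ 1\le v_j\le2,\ \ -1<z+W_j<0\}$$
are disjoint up to null sets. The first two conditions in $E_j$ have probability at least $c_1N^{-1/2}$, where $c_1>0$ is absolute.

Fix $w_j$ and $v_j$ satisfying these two conditions. Put $\lambda=\lambda_j$ and $\theta=\sqrt{1+\lambda^2}$, so that $|\lambda|\le N^{-1/2}\le1/2$. For $l\le N$, $l\ne j$, the variables
$$a_l=(w_l+\lambda v_l)/\theta,\qquad b_l=(v_l-\lambda w_l)/\theta$$
are independent and standard Gaussian, and $v_l=(b_l+\lambda a_l)/\theta$. Hence $\mathbb EW_j^2\le N+\lambda^2N^2\le2N$, which gives
$$\mathbb P\{|W_j|>64\sqrt N\}\le2^{-11}.\tag{12}$$

Let $\bar y_l=\mathbf 1\{a_l<0\}$ for $l\ne j$, and let $\bar y_j=0$. Flipping the coordinates of $\bar y$ in a set $T\not\ni j$ gives a vector $y$ with
$$c_\lambda(y)=\theta\sum_{l\in T}|a_l|,\qquad vy=W_j+\frac1\theta\sum_{l\in T}(\zeta_l+\lambda|a_l|),\tag{13}$$
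where $\zeta_l=b_l\operatorname{sign}a_l$. The $\zeta_l$ are independent standard Gaussian variables, and they are independent of the $a_l$.

The number of indices with $|a_l|\le\alpha$ is binomial, with mean at least $(N-1)\alpha/2\ge8\ell$. By Chebyshev's inequality, it is at least $4\ell$ with probability at least $1/2$. In that case, split the first $4\ell$ such indices into two groups of size $2\ell$, labelled $e=0,1$.

Fix $u\in(-1,0)$, and apply Lemma 6 to each group. Overall, with probability at least $\frac12\cdot16^{-2}=2^{-9}$, there are sets $T_0,T_1$ of $\ell$ such indices each, with
$$\Big|\sum_{l\in T_e}\zeta_l+\theta(u+e\Gamma)\Big|\le\eta,\qquad e=0,1.$$
If $z=u-W_j$, then (13) shows that the corresponding vectors satisfy (10). By (12), with probability at least $2^{-10}$ these sets exist and also $|W_j|\le64\sqrt N$.

The variable $z$ is independent of $w$ and $v$. Its density is at least $c_2N^{-1/2}$ on $\{|z|\le64\sqrt N+1\}$, where $c_2>0$ is absolute. Integrating over $u\in(-1,0)$, and then over $w_j$ and $v_j$, we obtain
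$$\mathbb P(E_j\cap A)\ge2^{-10}c_1c_2/N.$$
Summing over $j$ gives $\mathbb P(A)\ge c:=2^{-10}c_1c_2$.

*Step 4: the remaining rows.* Let $L>0$. Give all entries of $R$ mean $0$, with one exception: $r_{ink}$ has mean $-L$ if $k=1$, $i\ge3$, or if $k\ge2$, $i\ge2$. Put $t=(0,L,\dots,L)$.

Let $S$ be the sum of the absolute values of all the errors. Choose $L$ so large that $\mathbb P\{S\ge L/2\}\le c2^{-s}$. Suppose that $S<L/2$. Then, for both $R$ and $R+R'$, the maximum in $f_1$ is attained in one of the first two rows, and the maximum in $f_k$, $k\ge2$, is attained in the first row. Moreover, $f_k(x)-L<f_1(x)$ for $k\ge2$. Hence $x(t)$ is the portfolio $y^*$.

The vectors $y^*$ and $y^{**}$ depend only on $R_{11}$ and $R_{21}$, and they are distinct on $A$. Given $R_{11}$ and $R_{21}$ for which $A$ holds, the row $R_{1k}$ assigns a smaller risk to $y^{**}$ than to $y^*$ with probability $1/2$, independently for $k=2,\dots,s$. By (11), the portfolio $y^{**}$ therefore dominates $x(t)$ in $Z^s(R+R')$ with probability at least
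$$c2^{-(s-1)}-c2^{-s}=c2^{-s}.$$
On this event $\rho(x(t))\le\|R'\|$, and (9) completes the proof. $\square$

**Proof of Theorem 3.** This is the first claim of Lemma 5, with all $a_{ik}=0$. $\square$

**Proof of Theorem 4.** Put $\delta=2n^{1/p'}\varepsilon$. By Lemma 2, a Pareto optimal portfolio with $\rho(x)\le\varepsilon$ has $\gamma(x)\le\delta$. Likewise, $\rho_P\le\varepsilon$ implies $\min_{x\in X}|\gamma(x)|\le\delta$. Both inequalities now follow from (8). $\square$
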